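# Learning Studies Without Anchors or a Transition Model: What No Forgetting and Monotone Items Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for longitudinal diagnostic models usually rest on a Markov model of learning, combined with repeated items or a full test at each occasion. We allow a single new item at each occasion and an arbitrary distribution of learning trajectories. We assume local independence, no forgetting, and monotone items. Our main theorem needs no rank or positivity condition. If two such models with at most $r$ states give the same response distribution, their learners can be matched so that matched learners have identical response probabilities on all but $560r^2$ occasions, however long the study is. The bound cannot be smaller than $2r-2$, and no bound exists if forgetting or nonmonotone items are allowed. If some learners remain in each state throughout, and the items distinguish the states often enough before and after a window, then the emission matrices in that window are identified exactly. Further positivity and design conditions identify a constant transition matrix, or the attributes and their hierarchy. For $r$ ordered levels, with some learners remaining at each, and at least $3r-1$ strictly monotone binary items, mastery curves away from the ends of the study are identified up to a lag of $r-2$ occasions. This lag is optimal.

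**Keywords:** absorbing states; cognitive diagnosis model; heterogeneous hidden Markov models; identifiability; learning trajectories

## 1. Introduction

Online learning systems often present one problem at a time and never show it again. The student may learn between any two problems. A change in performance can then reflect a change in the student or in the item, and an intervention study must tell the two apart. Heterogeneous hidden Markov models (HMMs) describe such data with an emission matrix $\mathbf P_t$ for each occasion and a transition matrix $\mathbf A$ for the hidden states. Restricted HMMs take the states to be profiles of binary attributes, which are commonly assumed not to be lost once mastered (Chen et al., 2018).

Liu and Culpepper (2025) gave identifiability conditions for these models. Their conditions use a constant transition matrix and an anchor, that is, an emission matrix shared by adjacent occasions. With absorbing states, the anchor must have full column rank and the first occasion must contain further items. They left open the case of a reducible chain with one item per occasion. Behind this case lies a broader question. An intervention may act differently at different times, and students learn at different rates, so the Markov assumption is itself doubtful. What do the responses determine about learning when no transition model is imposed?

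Earlier results do not answer this question. Those for homogeneous HMMs use both the Markov property and constant emissions (Alexandrovich et al., 2016; Allman et al., 2009; Bonhomme et al., 2016; Liu et al., 2023). Results that allow time variation retain a Markov structure and impose rank or injectivity conditions (Hu & Shum, 2012; Touron, 2019; Wayman et al., 2025). Ma et al. (2026) allow the Q-matrix to change, but require a single-attribute item for every attribute at every occasion. Weiss and Nadler (2015) treat homogeneous HMMs in which two states share an emission distribution. With one diagnostic item per occasion, many states share a distribution at every occasion.

The closest precedent for our main theorem is static. Extending Kruskal (1977), Lovitz and Petrov (2023) proved a splitting theorem for product tensors. It implies that a minimal linear relation among $n$ product distributions has at most $n-2$ coordinates on which the factors differ. A learning model is a mixture of product distributions with one component per trajectory. The number of trajectories grows with the number of occasions $T$, so this bound is uninformative even for two states.

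The purpose of this paper is to obtain a bound that does not depend on $T$, and to determine when identification is exact. The main tool is a decomposition of the constant function $1$ into observable statistics whose conditional means are nonnegative on every trajectory. These statistics act as if they sorted learners into groups with nearly identical learning curves, and the data determine the sizes of the groups.

Section 2 treats arbitrary partially ordered states. Section 3 treats constant transition matrices, attribute profiles, and ordered levels. Section 4 draws implications for design, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Unrestricted learning models

### 2.1. Overview

Write $[n]=\{1,\ldots,n\}$. The response at occasion $t\in[T]$ is $Y_t\in[q_t]$. Several items given in one sitting can be treated as consecutive occasions. The hidden states form a finite partially ordered set $(\mathcal S,\preceq)$, where $i\preceq j$ means that state $j$ includes the knowledge of state $i$. A *path* is a sequence $z=(z_1,\ldots,z_T)$ with $z_1\preceq\cdots\preceq z_T$. Let $p_t(i)$ be column $i$ of $\mathbf P_t$, and let $\theta_{ty}(i)$ be the probability that it assigns to $\{Y_t\ge y\}$.

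**Definition 1 (Learning model).** A learning model satisfies three conditions.

(a) *No forgetting.* The hidden trajectory $Z$ has some distribution $\lambda$ on the set of paths.

(b) *Local independence.* Given $Z=z$, the responses are independent and $Y_t$ has distribution $p_t(z_t)$.

(c) *Monotone items.* If $i\preceq j$, then $\theta_{ty}(i)\le\theta_{ty}(j)$ for all $t$ and $y$.

The distribution $\lambda$ need not be Markov, and the emission matrices at different occasions are unrelated. Two models are *equivalent* if they give the same distribution of $(Y_1,\ldots,Y_T)$. Bars denote the quantities of a second model, whose states and order may differ from those of the first. A *coupling* is a joint distribution of $(Z,\bar Z)$ with marginals $\lambda$ and $\bar\lambda$.

A *lower set* contains every state below any of its members, and an *upper set* contains every state above any of its members.

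**Definition 2 (Complexity).** A learning model has complexity at most $\kappa$ if there are at most $\kappa$ lower sets and at most $\kappa$ upper sets, called *labels*, with the following property. Every set $\{i:\theta_{ty}(i)\le c\}$ is a union of lower labels, and every set $\{i:\theta_{ty}(i)\ge c\}$ is a union of upper labels.

**Example 1.** A model with $r$ states has complexity at most $r$, with labels ${\downarrow}i=\{j:j\preceq i\}$ and ${\uparrow}i=\{j:j\succeq i\}$. Suppose instead that the states are the profiles $\alpha\subseteq[K]$ and that each item depends on at most $s$ attributes. The labels $\{\alpha:\alpha\cap B=\varnothing\}$ and $\{\alpha:\alpha\supseteq B\}$, for $|B|\le s$, then give complexity at most $\sum_{j=0}^s\binom Kj$.

### 2.2. Identifiability

#### 2.2.1. Individual learning curves

The *learning curve* of a student is the sequence $(p_1(Z_1),\ldots,p_T(Z_T))$ of that student's true response distributions. It does not depend on how the states are named or counted.

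**Theorem 1 (Identifiability of learning curves).** *Any two equivalent learning models of complexity at most $\kappa$ have a coupling under which, with probability one,*

$$\#\{t\in[T]:p_t(Z_t)\ne\bar p_t(\bar Z_t)\}\le560\kappa^2.\tag{1}$$

*In particular, the bound is $560r^2$ if both models have at most $r$ states.*

The proof is in Appendix A.

**Remark 1.** Theorem 1 holds at every parameter value and for every $T$. States may be empty or indistinguishable, and items may be arbitrarily weak. If both models have $K$ attributes and a bounded number of attributes per item, the bound is polynomial in $K$, even when their Q-matrices differ.

The next examples show that exceptional occasions are unavoidable, and that conditions (a) and (c) cannot be dropped.

**Example 2.** This is the classical nonidentifiability of binomial mixtures (Teicher, 1963). Let $x_l=(l+1)/(2r+1)$ for $l=0,\ldots,2r-1$. One model has a state for each even $l$, and the other has a state for each odd $l$. Nobody changes state. State $l$ has probability $2^{2-2r}\binom{2r-1}{l}$ and success probability $x_l$ on each of $2r-2$ binary items. Any other items are uninformative. A finite difference of order $2r-1$ annihilates polynomials of degree $2r-2$, so the models are equivalent. Every coupling has $2r-2$ exceptional occasions.

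**Example 3.** Let states $L,M,H$ have success probabilities $1/4,1/2,3/4$ on every item. A response from $M$ is an equal mixture of responses from $L$ and $H$. Applying this repeatedly from the last occasion shows that the constant trajectory $M^T$ gives the same response distribution as the mixture

$$\sum_{k=1}^T2^{-k}\,M^{T-k}LH^{k-1}+2^{-T}H^T,$$

where exponents on states denote repetition. The curves of $M^T$ and $H^T$ differ at all $T$ occasions. Under the order $L\prec M\prec H$, the items are monotone and each learner forgets at most once. Under the order $M\prec L\prec H$, nobody forgets but the items are not monotone.

#### 2.2.2. Emission matrices and hidden states

A learning curve combines item effects with learning. Separating them requires informative items, and learners against whom the items can be compared. From now on, $r=|\mathcal S|\ge2$.

**Definition 3 (Block).** A block is an interval of occasions such that any two distinct states $i,j$ have $p_t(i)\ne p_t(j)$ for some $t$ in the interval. Whenever we count blocks, they are disjoint.

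No single item in a block needs to distinguish all the states.

**Assumption 1.** For every state $i$, $\mathrm P(Z_1=\cdots=Z_T=i)>0$.

The learners in Assumption 1 may be rare, and the researcher need not know who they are.

**Theorem 2 (Strict identifiability in a window).** *Suppose that a learning model satisfies Assumption 1, and that an interval $W$ is preceded by $2(r-1)$ blocks and followed by $2(r-1)$ blocks. Consider any equivalent learning model with at most $r$ states.*

*(a) It has exactly $r$ states, and there is a single bijection $\sigma$ such that $\bar p_t(\sigma(i))=p_t(i)$ for all $i\in\mathcal S$ and $t\in W$.*

*(b) Let $W_1,\ldots,W_n$ be disjoint subintervals of $W$, each containing $r^2$ blocks. There is a coupling under which, with probability one, $\sigma(Z)$ and $\bar Z$ visit a common state in every $W_k$.*

The proof is in Appendix B.

**Remark 2.** Part (a) links the state labels across occasions without an anchor. Part (b) identifies the distribution of the hidden process up to the time resolution of the intervals $W_k$. Theorem 3 below shows that $r-1$ blocks on each side can be necessary in (a), and that some loss of resolution is unavoidable in (b).

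## 3. Restricted learning models

### 3.1. Constant transition matrix with absorbing states

A *Markov learning model* is a learning model in which $\lambda$ is generated by an initial distribution $\boldsymbol\pi_1$ and a constant transition matrix $\mathbf A$, with $A_{ij}=0$ unless $i\preceq j$.

**Corollary 1.** *Suppose that a Markov learning model has $\boldsymbol\pi_1>\mathbf 0$ and $A_{ii}>0$ for all $i$, and that the study contains $8r-5$ blocks. Then $\boldsymbol\pi_1$, $\mathbf A$, and all of $\mathbf P_1,\ldots,\mathbf P_T$ are identified, up to one permutation of the states, among Markov learning models with at most $r$ states.*

The proof is in Appendix C. For chains without forgetting and with monotone items, this gives conditions for the single-item case left open by Liu and Culpepper (2025). Each occasion may consist of one binary item that is never repeated.

### 3.2. Attributes and their hierarchy

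In an *attribute model*, a prerequisite partial order is given on $K$ attributes. The states are the profiles that contain all prerequisites of their members, ordered by inclusion. With no prerequisites, $r=2^K$. The item response functions may be any monotone functions. Call the model *positive* if every path has positive probability.

**Corollary 2.** *Suppose that a positive attribute model has $8(r-1)$ blocks, and let $W$ be the interval spanned by the middle $4(r-1)$ blocks. Every equivalent positive attribute model with at most $r$ profiles has the same number of attributes. Up to one permutation of the attributes, it also has the same prerequisites and the same emission matrices on $W$.*

The proof is in Appendix D. In the absence of prerequisites, the Q-matrix rows of the items in $W$ are therefore identified. Neither single-attribute items nor a Markov assumption is needed.

### 3.3. Learning progressions

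A *progression* is a learning model with levels $1<\cdots<r$ and responses coded $0$ or $1$. Write $\theta_t(i)$ for the success probability at level $i$. When these probabilities increase strictly, every occasion is a block.

We first define a statistic for mastery beyond a level $m<r$, based on occasions $t,\ldots,t+r-2$. Put $\psi_{0,b}=1$ for $b>m$ and $\psi_{a,m}=0$ for $a\ge1$. For $1\le a\le m<b\le r$, put $s=t+a+b-m-2$ and

$$\psi_{a,b}=X\psi_{a-1,b}+(1-X)\psi_{a,b-1},\qquad X=\frac{Y_s-\theta_s(a)}{\theta_s(b)-\theta_s(a)}.\tag{2}$$

Let $\Psi_{tm}=\psi_{m,r}$. The recursion has the form of the interpolation schemes used for splines (de Boor, 1972), with a different response at each stage.

**Theorem 3 (Sharp results for progressions).** *Suppose that a progression satisfies Assumption 1, that $\theta_t(1)<\cdots<\theta_t(r)$ for all $t$, and that $T\ge3r-1$. Among progressions with $r$ levels, the following hold.*

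*(a) The parameter $\theta_t(i)$ is identified if $i\le t\le T-r+i$. If every path has positive probability, no other $\theta_t(i)$ is identified.*

*(b) For $r\le t\le T-2r+3$, the mean of $\Psi_{tm}$ is identified, and every equivalent progression satisfies*

$$\mathrm P(Z_t>m)\le\mathrm E\Psi_{tm}\le\mathrm P(Z_{t+r-2}>m).\tag{3}$$

*(c) The lag $r-2$ is optimal. For $r\ge3$ and any such $t$ and $m$, there are equivalent progressions satisfying the hypotheses with $\mathrm P(Z_t>m)>\mathrm P(\bar Z_{t+r-3}>m)$.*

The proof is in Appendix E.

## 4. Practical considerations for assessment design

The first decision is whether Definition 1 is credible over the period of the study. If forgetting is expected, the anchored designs of Liu and Culpepper (2025) remain appropriate. Otherwise, Table 1 relates the target of inference to the design.

**Table 1.** Identification under Definition 1, within the model classes stated in each result.

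| Target | Additional requirements | Result |
|---|---|---|
| Learning curves, up to $560\kappa^2$ occasions | None | Theorem 1 |
| Emission matrices in a window | Assumption 1; $2(r-1)$ blocks on each side | Theorem 2 |
| All HMM parameters | Assumption 1; constant $\mathbf A$; $8r-5$ blocks | Corollary 1 |
| Attributes and prerequisites | All paths possible; $8(r-1)$ blocks | Corollary 2 |
| Interior mastery curves, up to lag $r-2$ | Assumption 1; ordered levels; $3r-1$ strictly monotone binary items | Theorem 3 |

Without a transition model, the period of interest should lie in the middle of the item sequence. By Theorem 3(a), some parameters of the first and last items cannot be recovered, however many items lie between them.

Theorem 3 also bounds intervention effects. Let $J$ be an interval of occasions in the range of part (b), and let $N=\sum_{t\in J}\mathbf 1\{Z_t>m\}$ be the time spent in mastery during $J$. Summing (3) gives

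$$0\le\sum_{t\in J}\mathrm E\Psi_{tm}-\mathrm EN\le r-2.$$

If each arm of a randomized study satisfies the hypotheses, the average effect on $N$ is thus determined to within $r-2$ occasions. This holds for any length of $J$ and any heterogeneity in learning rates. The arms may have different item parameters, provided that the levels have the same meaning in both. For a single skill, $r=2$ and the effect is identified exactly.

## 5. Discussion

Under local independence, no forgetting, and monotone items, the responses determine the distribution of learning curves up to a number of occasions that does not grow with the study. When some learners remain in each state, they can do the work usually assigned to anchor items.

Three questions remain. First, the best bound in Theorem 1 lies between $2r-2$ and $560r^2$. We have not optimized the constant, and the present bound is informative only for very long studies. Second, Example 3 excludes a bound that holds with probability one under forgetting, but its distant trajectories are very rare. A bound that holds with high probability may still exist. Third, our results concern population distributions. The statistics in the proofs divide by differences between response probabilities, so they can have large variances when items are weak. Efficient estimation requires separate study.

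## Appendix

A *statistic* is a function of the responses, and $\mathrm E[\psi\mid z]$ denotes its mean along a path $z$. By local independence, these conditional means multiply for statistics that use disjoint occasions. Subtracting a response probability in order to eliminate a latent class is a standard device for static models (see Xu, 2017). Here we arrange such subtractions so that the conditional means stay nonnegative while the state changes.

### A. Proof of Theorem 1

#### A.1. Splitting

Fix a partially ordered state set with monotone items and labels as in Definition 2. A *node* consists of a set of used occasions, a statistic $\psi$ of the responses at those occasions, and sets of candidate states $C_1,\ldots,C_T$. For every path $z$ we require

$$\mathrm E[\psi\mid z]\ge0,\qquad \mathrm E[\psi\mid z]>0\ \Longrightarrow\ z_s\in C_s\text{ for all }s.\tag{A1}$$

At the root, no occasion is used, $\psi=1$, and every state is a candidate at every occasion.

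A node can be *split* at any unused occasion $t$ for which $p_t$ is not constant on $C_t$. Choose $y$ such that $\theta_{ty}$ has minimum $a$ and maximum $b>a$ on $C_t$. By Definition 2, there are a lower label $L\subseteq\{\theta_{ty}\le a\}$ and an upper label $U\subseteq\{\theta_{ty}\ge b\}$, both of which meet $C_t$. Put

$$X=\frac{\mathbf 1\{Y_t\ge y\}-a}{b-a}.$$

Mark $t$ as used and create two children:

- the statistic $\psi X$, with $L$ deleted from $C_s$ for all $s\ge t$;
- the statistic $\psi(1-X)$, with $U$ deleted from $C_s$ for all $s\le t$.

**Lemma 1.** *In any tree grown by splitting, every node satisfies (A1), and the statistics at the leaves sum to $1$. Along a branch, successive deletions of the same lower label occur at strictly decreasing occasions. Successive deletions of the same upper label occur at strictly increasing occasions.*

*Proof.* If $\mathrm E[\psi\mid z]=0$, both children have conditional mean zero. Otherwise $z_t\in C_t$, so $\mathrm E[X\mid z]\in[0,1]$ and both conditional means are nonnegative. If the first is positive, then $\theta_{ty}(z_t)>a$, so $z_t\notin L$. Since $L$ is a lower set, $z_s\notin L$ for every $s\ge t$. The second child is symmetric. The children sum to their parent, so the leaves sum to $1$.

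After $L$ is deleted at $t$, it meets no $C_s$ with $s\ge t$. It can therefore be chosen again only at an earlier occasion. Upper labels are symmetric. ∎

**Lemma 2.** *Consider two equivalent models and finitely many statistics that sum to $1$ and have nonnegative conditional means on all paths of both models. There is a coupling supported on pairs $(z,\bar z)$ for which one of these statistics has positive conditional mean on both $z$ and $\bar z$.*

*Proof.* Each statistic $\psi$ has the same mean $\mathrm E\psi$ in the two models. Define

$$\Gamma(z,\bar z)=\lambda(z)\bar\lambda(\bar z)\sum_{\psi:\,\mathrm E\psi>0}\frac{\mathrm E[\psi\mid z]\,\mathrm E[\psi\mid\bar z]}{\mathrm E\psi}.$$

A statistic with mean zero has conditional mean zero on the supports of $\lambda$ and $\bar\lambda$. Summing over $\bar z$ therefore gives $\lambda(z)\sum_\psi\mathrm E[\psi\mid z]=\lambda(z)$. The other marginal is symmetric. ∎

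#### A.2. The order of the splits

Put $m=4\kappa$. The *type* of a state is the set of lower labels of its model that contain it. States of the same type have the same emissions. Indeed, if $\theta_{ty}(i)<\theta_{ty}(j)$, some lower label contains $i$ but not $j$. Each model has at most $2^\kappa$ types. Along a path the type is nonempty and can only shrink, so it changes at most $\kappa-1$ times.

For $i\in\mathcal S$ and $j\in\bar{\mathcal S}$, call the set $\{t:p_t(i)\ne\bar p_t(j)\}$ a *list*. There are at most $4^\kappa=2^{m/2}$ distinct lists. Cut each distinct list into consecutive *chunks* of $7m$ members, leaving a remainder of fewer than $7m$.

**Lemma 3.** *The occasions can be colored with colors in $[4m]$ so that every chunk contains more than $2m$ colors.*

*Proof.* We use the Lovász local lemma (Alon & Spencer, 2016, Corollary 5.1.2). Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ of the others. The lemma states that if $\mathrm e\,p(d+1)\le1$, then with positive probability none occurs.

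Color the occasions independently and uniformly. A given chunk has at most $2m$ colors with probability at most $\binom{4m}{2m}2^{-7m}\le2^{-3m}$. It meets at most $7m\,2^{m/2}$ chunks, including itself. Since $7\mathrm e\,m\,2^{-5m/2}<1$ for $m\ge4$, the local lemma applies. ∎

#### A.3. Completion of the proof

Form the disjoint union of $\mathcal S$ and $\bar{\mathcal S}$, with no order relations between the two parts and with each state keeping its own emissions. Its items are monotone, and the labels of the two models give at most $m$ labels in total. Grow a tree on this union by visiting the occasions in increasing order of color, breaking ties by time. At each occasion, split every current leaf that can be split there.

Apply Lemma 2 to the leaves. Let $(z,\bar z)$ be in the support of the resulting coupling, and fix a leaf with positive conditional mean on both paths. Put

$$F=\{t:p_t(z_t)\ne\bar p_t(\bar z_t)\}.$$

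By (A1), both $z_t$ and $\bar z_t$ are candidates at $t$ at this leaf, and hence at all of its ancestors. The branch to this leaf was therefore split at every $t\in F$. Partition $F$ into at most $m$ classes according to the label deleted on this branch. By Lemma 1 and the order of the visits, color is a monotone function of time on each class.

The changes of type along $z$ and $\bar z$ divide $[T]$ into at most $2\kappa-1$ intervals. On each interval, $F$ coincides with a single list. All but at most $14m$ members of $F$ in that interval therefore belong to chunks of that list lying entirely within the interval. Let $n$ be the total number of these chunks, and number them in time order.

Count the pairs consisting of one of these chunks and a color that occurs in it. Lemma 3 gives at least $2mn$ pairs. Along one class, both the chunk number and the color are monotone, so the class accounts for at most $n+4m$ pairs. Hence $2mn\le m(n+4m)$, which gives $n\le4m$. Finally,

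$$|F|\le7m\cdot4m+14m(2\kappa-1)\le35m^2=560\kappa^2.\qquad∎$$

### B. Proof of Theorem 2

#### B.1. Isolating a state

**Lemma 4.** *Let $j_1,\ldots,j_n$ be distinct states, numbered so that $j_k\preceq j_l$ implies $k\le l$. For occasions $t_1<\cdots<t_n$ and any $y_1,\ldots,y_n$, put*

$$\chi=\prod_{k=1}^n\big(\mathbf 1\{Y_{t_k}\ge y_k\}-\theta_{t_ky_k}(j_k)\big).$$

*Then $\mathrm E[\chi\mid z]=0$ for every path with $z_{t_1},\ldots,z_{t_n}\in\{j_1,\ldots,j_n\}$.*

*Proof.* Write $z_{t_k}=j_{f(k)}$. The map $f:[n]\to[n]$ is nondecreasing, so it has a fixed point, for instance the largest $k$ with $f(k)\ge k$. The corresponding factor has conditional mean zero. ∎

**Lemma 5.** *Given $2(r-1)$ blocks and a state $i$, there is a statistic $\phi_i$ of the responses in these blocks with the following properties.*

*(i) $\mathrm E[\phi_i\mid z]\ge0$ for every path, with strict inequality if $z$ equals $i$ on all the blocks.*

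*(ii) If $\mathrm E[\phi_i\mid z]>0$, then $z$ visits $i$ in one of the blocks, and $z$ equals $i$ at every occasion between the first $r-1$ blocks and the last $r-1$ blocks.*

*Proof.* We construct $\phi_i$ as a product $uwv$.

To construct $u$, start with $u=1$ and $R={\downarrow}i$, and take the blocks from left to right. While $R\ne\{i\}$, choose $t$ in the next block and $y$ such that $\theta_{ty}$ is not constant on $R$. Let $a$ be its minimum on $R$. Multiply $u$ by $\mathbf 1\{Y_t\ge y\}-a$, and remove from $R$ the states that attain the minimum. Monotonicity ensures that $i$ is never removed and that $R$ remains an upper set of ${\downarrow}i$. This uses at most $|{\downarrow}i|-1$ blocks.

Consider a path that is in state $i$ at some occasion $t^*$ after those used by $u$. Up to $t^*$ it lies in ${\downarrow}i$. If the factors preceding a given factor have positive conditional means, the path is in the current set $R$ at the occasion of that factor. That factor then has a nonnegative conditional mean, which is positive only if the path is in the next set $R$. Thus $\mathrm E[u\mid z]\ge0$, and positivity forces $z$ to equal $i$ from the last occasion used by $u$ until $t^*$. If $u$ has no factors, then $i$ is minimal and $z$ equals $i$ at all occasions up to $t^*$.

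Construct $v$ symmetrically. Start from $R={\uparrow}i$, take the blocks from right to left, and use the factors $\max_R\theta_{ty}-\mathbf 1\{Y_t\ge y\}$. Together, $u$ and $v$ use at most $r-1$ blocks, so at least $r-1$ blocks remain between them.

Number the states other than $i$ as $j_1,\ldots,j_{r-1}$, as in Lemma 4. In the $k$th remaining block, choose $t_k$ and $y_k$ with $\theta_{t_ky_k}(j_k)\ne\theta_{t_ky_k}(i)$. Let $w$ be the statistic of Lemma 4, rescaled to have conditional mean $1$ on the constant path $i$.

If $\mathrm E[w\mid z]\ne0$, Lemma 4 shows that $z_{t_k}=i$ for some $k$. The conditional means of $u$ and $v$ are then nonnegative. If both are positive, $z$ equals $i$ at every occasion after those used by $u$ and before those used by $v$. In that case $\mathrm E[w\mid z]=1$. This proves nonnegativity and (ii). If $z$ equals $i$ on all the blocks, all three conditional means are positive. ∎

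#### B.2. Proof of part (a)

Construct $\phi_i$ from the first $r-1$ and the last $r-1$ of the given blocks. Let $I$ be the interval between these two groups. It contains $r-1$ blocks, then $W$, then $r-1$ further blocks. By Lemma 5 and Assumption 1, $\mathrm E\phi_i>0$, and every statistic $\chi$ of the responses in $I$ satisfies

$$\mathrm E[\phi_i\chi]=\mathrm E\phi_i\cdot\mathrm E[\chi\mid(i,\ldots,i)].\tag{B1}$$

Number the states of the second model $1,\ldots,\bar r$ compatibly with its order. For each $i\in\mathcal S$, place a token at position $1$. Scan $I$ from left to right. At occasion $t$, move token $i$ from its position $j$ to $j+1$ if $p_t(i)\ne\bar p_t(j)$, and otherwise leave it in place.

No token moves beyond position $\bar r$. If token $i$ did, its moves would give occasions $t_1<\cdots<t_{\bar r}$ and values $y_j$ with $\theta_{t_jy_j}(i)\ne\bar\theta_{t_jy_j}(j)$. Form the statistic $\chi$ of Lemma 4 for the second model. In that model $\mathrm E[\phi_i\chi]=0$, whereas (B1) is nonzero.

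By Definition 3, at most one token can remain at a given position throughout a block. Let $N_k$ count the tokens at positions at most $k$, and let $M_k$ count those at positions above $r-k$. Over time, $N_k$ cannot increase and $M_k$ cannot decrease. Also $N_0=M_0=0$. For every block,

$$N_k(\text{after})\le N_{k-1}(\text{before})+1,\qquad M_k(\text{before})\le M_{k-1}(\text{after})+1.$$

By induction, $N_k\le k$ once $k$ blocks have passed, and $M_k\le k$ while $k$ blocks remain.

Immediately before and after each occasion of $W$, we therefore have $N_k\le k$ and $M_{r-k}\le r-k$ for $1\le k<r$. Since $N_k+M_{r-k}=r$, equality holds. Each position in $[r]$ thus holds exactly one token, so $\bar r=r$. The sum of the positions is constant during $W$, so no token moves there. Taking $\sigma(i)$ to be the position of token $i$ proves (a). ∎

#### B.3. Proof of part (b)

Identify the two state sets through $\sigma$. Define

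$$i\preceq^*j\quad\Longleftrightarrow\quad\theta_{ty}(i)\le\theta_{ty}(j)\text{ for all }t\in W\text{ and all }y.\tag{B2}$$

This is a partial order because $W$ contains a block, and it contains the orders of both models. Restricted to $W$, both models are learning models on $(\mathcal S,\preceq^*)$ with the same emissions. Use the labels ${\downarrow}i$ and ${\uparrow}i$ of this order.

Divide the $r^2$ blocks of $W_k$ into $r$ consecutive groups of $r$ blocks. Visit the groups from left to right, and the blocks within each group from right to left. This is the extremal ordering for the theorem of Erdős and Szekeres (1935) on monotone subsequences. When a branch reaches a block, no occasion of that block has been used, so its candidate sets are all equal. If the common set has at most one member, stop the branch. Otherwise split at one occasion of the block, which is possible by Definition 3.

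We claim that every leaf with positive conditional mean on some path $z$ was stopped. Suppose that its branch was instead split in all $r^2$ blocks. By (A1), the branch cannot have deleted the lower label of the last state of $z$ or the upper label of its first state. It therefore uses at most $r-1$ labels of each kind. By Lemma 1, all deletions of one lower label occur in a single group. Some group thus has only upper deletions. Its $r$ blocks are visited in decreasing time order, so they use $r$ distinct upper labels, a contradiction.

Consequently, all paths with positive conditional mean at a given leaf occupy the same state on some block of $W_k$. Construct such a tree for each $k$, and form all products consisting of one leaf statistic from each tree. These products sum to $1$ and have nonnegative conditional means. Lemma 2 gives the coupling. ∎

### C. Proof of Corollary 1

The hypotheses imply Assumption 1. Let $W$ span the middle $4(r-1)+3$ blocks. Apply Theorem 2(a), identify the state sets, and number the states compatibly with the order (B2). Both $\mathbf A$ and $\bar{\mathbf A}$ are then upper triangular.

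Apply Lemma 5 under the order (B2) to the first $2(r-1)$ blocks of $W$ to obtain statistics $\phi_i$, and to the last $2(r-1)$ to obtain $\phi_i'$. Collect them in vectors $\boldsymbol\phi$ and $\boldsymbol\phi'$. Let $J$ span the three remaining blocks. For $t\in J$, define the usual forward and backward matrices

$$U_t(i,j)=\mathrm E[\phi_i\mathbf 1\{Z_t=j\}],\qquad V_t(i,j)=\mathrm E[\phi_j'\mid Z_t=i],$$

where the second is computed by starting the chain in state $i$ at time $t$. These matrices are upper triangular in both models, and their diagonals are positive in the first.

Let $\mathbf D_{ty}$ be the diagonal matrix with entries $\theta_{ty}(i)$. Equating the means of $\boldsymbol\phi\boldsymbol\phi'^\top$ and of $\boldsymbol\phi\,\mathbf 1\{Y_t\ge y\}\boldsymbol\phi'^\top$ in the two models gives

$$\mathbf U_t\mathbf V_t=\bar{\mathbf U}_t\bar{\mathbf V}_t,\qquad\mathbf U_t\mathbf D_{ty}\mathbf V_t=\bar{\mathbf U}_t\mathbf D_{ty}\bar{\mathbf V}_t.$$

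Thus $\mathbf S_t=\mathbf U_t^{-1}\bar{\mathbf U}_t=\mathbf V_t\bar{\mathbf V}_t^{-1}$ is invertible, is upper triangular, and commutes with every $\mathbf D_{ty}$. In particular,

$$S_t(i,j)=0\quad\text{whenever }p_t(i)\ne p_t(j).\tag{C1}$$

We also have $\mathbf S_t\mathbf 1=\mathbf 1$, because $\mathbf U_t\mathbf 1=\mathrm E\boldsymbol\phi=\bar{\mathbf U}_t\mathbf 1$. Since $\mathbf U_{t+1}=\mathbf U_t\mathbf A$, and likewise in the second model,

$$\mathbf A\mathbf S_{t+1}=\mathbf S_t\bar{\mathbf A}\qquad(t,t+1\in J).\tag{C2}$$

The diagonal of (C2) shows that $\bar A_{ii}>0$ and that $S_t(i,i)$ is a geometric sequence with positive ratio.

Suppose that an entry $x_t=S_t(i,j)$ with $i<j$ is not identically zero on $J$. Choose one with $j-i$ minimal. Entry $(i,j)$ of (C2) becomes

$$A_{ii}x_{t+1}-\bar A_{jj}x_t=S_t(i,i)\bar A_{ij}-A_{ij}S_{t+1}(j,j).$$

The right side is a sum of two geometric sequences with positive ratios. Hence $x_t=\sum_kQ_k(t)\rho_k^t$ on $J$, with distinct $\rho_k>0$ and polynomials $Q_k$ satisfying $\sum_k(1+\deg Q_k)\le3$. By Rolle's theorem, a nonzero function of this form has at most two real zeros. But (C1) gives a zero in each of the three blocks of $J$, a contradiction.

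Therefore $\mathbf S_t$ is diagonal. Its rows sum to one, so it is the identity, and (C2) gives $\bar{\mathbf A}=\mathbf A$. The matrices $\mathbf U_t$ and $\mathbf V_t$ are also common to both models.

Fix $t\in J$. The identity $\mathrm E\boldsymbol\phi'^\top=\boldsymbol\pi_1^\top\mathbf A^{t-1}\mathbf V_t$ determines $\boldsymbol\pi_1$, and hence the distribution $\boldsymbol\pi_s>\mathbf 0$ of each $Z_s$. Let $\boldsymbol\theta_{sy}$ be the vector with entries $\theta_{sy}(i)$. Then

$$\begin{aligned}
\mathrm E[\boldsymbol\phi\,\mathbf 1\{Y_s\ge y\}]&=\mathbf U_t\mathbf A^{s-t}\boldsymbol\theta_{sy}&&(s\ge t),\\
\mathrm E[\mathbf 1\{Y_s\ge y\}\boldsymbol\phi'^\top]&=\boldsymbol\theta_{sy}^\top\operatorname{diag}(\boldsymbol\pi_s)\mathbf A^{t-s}\mathbf V_t&&(s<t).
\end{aligned}$$

All matrices on the right are identified and invertible, so every $\mathbf P_s$ is identified. ∎

### D. Proof of Corollary 2

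Apply Theorem 2(a) and identify the state sets through $\sigma$. Under the order (B2), construct $\phi_i$ and $\phi_i'$ by Lemma 5 from the first and last $2(r-1)$ blocks of $W$. In either model, $\mathrm E[\phi_i\phi_j']>0$ implies that some path visits $i$ and later $j$, so $i\preceq j$ in that model.

Conversely, suppose that $i\preceq j$ in one of the models. A path that equals $i$ on the first group of blocks and $j$ on the second has positive probability and contributes positively to $\mathrm E[\phi_i\phi_j']$. All other contributions are nonnegative. The two orders therefore coincide.

We recover the attributes from this order as in Birkhoff (1937). A profile has exactly one immediate predecessor if and only if it consists of one attribute together with all its prerequisites. Inclusion among these profiles is the prerequisite order, and every profile is the union of those that it contains. Thus $\sigma$ is induced by a bijection between the attributes that preserves prerequisites in both directions. ∎

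### E. Proof of Theorem 3

#### E.1. Item parameters

Call occasions $t_1<\cdots<t_r$ a *tuple*. For a tuple and a level $i$, put

$$\phi=\prod_{j<i}\big(Y_{t_j}-\theta_{t_j}(j)\big)\prod_{j>i}\big(\theta_{t_j}(j)-Y_{t_j}\big).\tag{E1}$$

Suppose that $\mathrm E[\phi\mid z]\ne0$, so that $z_{t_j}\ne j$ for all $j\ne i$. Induction upward from $j=1$ gives $z_{t_j}>j$ for $j<i$. Induction downward from $j=r$ gives $z_{t_j}<j$ for $j>i$. Every factor then has positive conditional mean, and $z$ equals $i$ between $t_{i-1}$ and $t_{i+1}$, where $t_0=0$ and $t_{r+1}=T+1$. By Assumption 1, $\mathrm E\phi>0$.

Take $t_j=j$ for $j<i$ and $t_j=T-r+j$ for $j>i$. Since $T\ge3r-1$, identity (B1) holds for this $\phi$ and every statistic $\chi$ of $Y_r,\ldots,Y_{2r}$. For a tuple $s_1<\cdots<s_r$ within $\{r,\ldots,2r\}$, take $\chi=\prod_j(Y_{s_j}-\bar\theta_{s_j}(j))$. Lemma 4, applied in the second model, gives

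$$\prod_{j=1}^r\big(\theta_{s_j}(i)-\bar\theta_{s_j}(j)\big)=0\qquad\text{for every }i.$$

By strict monotonicity, a given factor vanishes for at most one $i$. There is therefore a unique permutation $\tau$ with $\bar\theta_{s_j}(j)=\theta_{s_j}(\tau(j))$ for all $j$.

Two tuples that differ in one coordinate give permutations that agree at $r-1$ points, and hence are equal. Any two tuples in an interval can be joined by changes of one coordinate at a time, so $\tau$ does not depend on the tuple. For $j<r$, occasion $r+j$ is coordinate $j$ of $(r+1,\ldots,2r)$ and coordinate $j+1$ of $(r,\ldots,2r-1)$. Hence

$$\theta_{r+j}(\tau(j))=\bar\theta_{r+j}(j)\le\bar\theta_{r+j}(j+1)=\theta_{r+j}(\tau(j+1)).$$

It follows that $\tau$ is increasing, so it is the identity.

Now take any tuple in $[T]$ with $\bar\theta_{t_j}(j)=\theta_{t_j}(j)$ for all $j\ne i$. The statistic (E1) is the same in both models, and Lemma 4 gives

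$$\theta_{t_i}(i)=\frac{\mathrm E[\phi Y_{t_i}]}{\mathrm E\phi}=\bar\theta_{t_i}(i).$$

Agreement thus passes from one tuple to any tuple that differs in one coordinate, and so to all tuples. An occasion $t$ is coordinate $i$ of some tuple exactly when $i\le t\le T-r+i$. This proves the first claim of (a).

For the second claim, let $t<i$; the case $t>T-r+i$ is symmetric. Let $V$ be the linear span of the response distributions of all paths. Group the paths by their tails $(z_{t+1},\ldots,z_T)$. If $z_{t+1}\le t$, the distributions in the group do not involve $\theta_t(i)$. If $z_{t+1}>t$, the group includes every initial segment with $z_s\in\{s,s+1\}$ for $s\le t$. The distributions of these segments form a tensor product basis of $\mathbb R^{2^t}$. In both cases the span of the group is unchanged by a small change in $\theta_t(i)$. Hence $V$ is unchanged.

The linear map from path weights onto $V$ is surjective and depends continuously on $\theta_t(i)$. After a sufficiently small change, the original response distribution therefore has a preimage close to $\lambda$. This preimage is positive because $\lambda$ is positive, and it sums to one because its image does. It defines an equivalent progression with a different value of $\theta_t(i)$. ∎

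#### E.2. Mastery curves

By (a), all parameters at occasions $r,\ldots,T-r+1$ are identified. Thus $\Psi_{tm}$ is the same statistic in every equivalent progression. Fix a path $z$ and write $f_{a,b}=\mathrm E[\psi_{a,b}\mid z]$. With $s$ and $X$ as in (2), and $x=\mathrm E[X\mid z]$, we have

$$f_{a,b}=xf_{a-1,b}+(1-x)f_{a,b-1},$$

because the two statistics on the right of (2) use only occasions before $s$. We prove three claims for $1\le a\le m<b\le r$ by induction on $a+b$, using the boundary values where applicable.

1. *If $z_s\le a$, then $f_{a,b}=0$.* We have $f_{a,b-1}=0$. If $z_s=a$, then $x=0$. Otherwise $1\le z_s\le a-1$, and $f_{a-1,b}=0$.

2. *If $z_t>m$ and $z_s\le b$, then $f_{a,b}=1$.* We have $f_{a-1,b}=1$. If $z_s=b$, then $x=1$. Otherwise $m<z_s\le b-1$, and $f_{a,b-1}=1$.

3. *If $z_s\le b$, then $0\le f_{a,b}\le1$.* By claim 1 we may assume $z_s>a$, so $x\in[0,1]$. We have $f_{a-1,b}\in[0,1]$. If $z_s=b$, then $x=1$. Otherwise $f_{a,b-1}\in[0,1]$ as well.

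Taking $(a,b)=(m,r)$ gives

$$\mathbf 1\{z_t>m\}\le\mathrm E[\Psi_{tm}\mid z]\le\mathbf 1\{z_{t+r-2}>m\}.$$

Averaging over paths proves (b).

For (c), let $\theta_s(i)=i/(r+1)$ at every occasion. Let $z^{(i)}$ be the path that equals $1$ before $t$, equals $i$ at occasions $t,\ldots,t+r-3$, and equals $r$ afterward. Under $z^{(i)}$, the probability of each response pattern is a polynomial in $i$ of degree at most $r-2$. The signed weights $c_i=(-1)^i\binom{r-1}{i-1}$ therefore combine these response distributions to zero. On the other hand,

$$\Big|\sum_{i>m}c_i\Big|=\binom{r-2}{m-1}\ne0.$$

Let $\lambda$ be uniform on the paths $z^{(i)}$ and the $r$ constant paths. Obtain $\bar\lambda$ by adding $\varepsilon c_i$ to the weight of $z^{(i)}$, where $|\varepsilon|$ is small and $\varepsilon\sum_{i>m}c_i<0$. The two progressions are equivalent and satisfy the hypotheses. All paths in their support are constant on $t,\ldots,t+r-3$, so $\mathrm P(Z_t>m)>\mathrm P(\bar Z_{t+r-3}>m)$. ∎
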